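# Gradient-Free Methods Are Optimal Even with the Source Code

Claude

*Autonomous unpublished manuscript*

**Abstract** Gradient-free methods are $n$ times slower than gradient methods, where $n$ is the number of variables. Since reverse differentiation is cheap, this factor is usually seen as the price of not looking inside the program. We prove that for general programs it cannot be avoided. Given a polynomial time budget, we compile any Boolean circuit into an equivalent program of polynomial length and cost $T$. An algorithm that has the source code and spends $N$ units of the budget learns no more than it would from $(1+o(1))N/T$ values. Thus, black-box lower bounds become lower bounds for algorithms with the source code. One gradient of a convex quadratic function can cost $(1-o(1))nT$. Stochastic convex minimization costs $\Omega(nT/\epsilon^2)$, and nonsmooth convex minimization costs $nT\min\{n,\epsilon^{-2}\}$ up to logarithmic factors. For programs with look-up tables, the bounds hold unconditionally on a random access machine, up to a constant factor. In the random oracle model, they hold even if the source is much shorter than one run of the program.

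**Keywords** Convex optimization · Derivative-free methods · Automatic differentiation · Lower complexity bounds · Program obfuscation

**Mathematics Subject Classification** 90C25 · 90C56 · 68Q17

## 1 Introduction

### 1.1 Motivation

Nesterov and Spokoiny [23] showed that random search along Gaussian directions reproduces the rates of gradient methods with a slowdown of order $n$. For example, a Lipschitz-continuous convex function can be minimized on the unit ball with $O(n/\epsilon^2)$ directional derivatives. The same number of function values is also sufficient [25].

They were cautious about the use of these methods. If a function is given by a sequence of differentiable operations, its whole gradient costs only a few evaluations [2, 12]. A randomized version of this *cheap gradient principle* covers many nonsmooth functions too [15]. Accordingly, [23] recommends random search only when a code for the gradient is too expensive or impractical to produce, for instance when the objective is computed by old software.

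This leaves open whether the difficulty is one of programming effort or of mathematics. A real program is not a differentiable formula. It rounds, branches, manipulates bits and consults tables. The chain rule can give nonsense on such a program, even when the function it evaluates is perfectly smooth. But this is a failure of one technique, and another analysis of the code might succeed. So we ask:

*Given the source code of a program that evaluates a convex function with high precision in time $T$, can we minimize this function faster than a gradient-free method does?*

The known lower bounds do not answer this question. They were proved for stochastic problems in [7], and recently for exact function values in [17, 27]; see also [6]. Like the classical bounds in [22], they *assume* that the method sees nothing but the answers of an oracle. It is also clear that the cheap gradient principle fails if the objective is hidden in an external routine (see Section 5 in [9]), but this only moves the black box to another place.

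In this paper, we show that the answer is negative. The reason is a general transfer theorem. Fix a budget of $QT$ operations and a tolerance $\eta$. Then every function computed by a small circuit has a program of cost $T$ for which

$$
N\le QT \text{ operations with the source code are worth at most } (1+\eta)\frac NT \text{ function values.} \tag{1}
$$

The length of the program is polynomial in $Q$ and in the other parameters. For the following classes, we obtain the optimal cost, measured in runs of the program.

| Problem | Lower bound with the source code | Attained without reading it |
|---|---|---|
| One gradient | $(1-o(1))\,n$ | finite differences |
| Stochastic convex | $\Omega(n/\epsilon^2)$ | random search [7, 25] |
| Nonsmooth convex, $\epsilon\ge n^{-1/2}$ | $\Omega\big(n/(\epsilon^2\ln\frac1\epsilon)\big)$ | random search [25], up to the logarithm |
| Nonsmooth convex, $\epsilon\le n^{-1/2}$ | $\Omega(n^2/\ln n)$ | [19, 24], up to logarithms |

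Our programs use one public random function $H$, chosen independently of the objective. Each theorem can be read in two ways.

- *$H$ is a table in the source code.* The table has polynomial size, and the results are unconditional bounds on the running time of a random access machine. The algorithm may read any part of the source, but it has no time to read all of it.
- *$H$ is an ideal hash function* (the random oracle model [3]). Then the source can be shorter than $T^{\gamma}$ for any fixed $\gamma>0$. The algorithm reads all of it and computes for free. It pays only for the calls of $H$.

With an exponentially long source, (1) would be easy: encrypt each value of the function separately, and make decryption slow. The difficulty is that a short source must serve exponentially many inputs. Its parts are then shared by many runs, and such sharing is exactly what reverse differentiation exploits.

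Our construction uses several known ideas. A *garbled circuit* [26] reveals only its output, provided that it is used for a single input. In one-time programs [10], this restriction is enforced by special hardware. Many independent one-time copies are used in [11] to resist a bounded number of keys issued by a trusted party. We have neither hardware nor a trusted party. Instead, a forward sweep over the input computes a secret fingerprint, which selects a copy of the circuit. A backward sweep then unlocks this copy only for the input that selected it. Tables and graphs are hidden by a random function as in [20]; see [18] for related locks against a bounded number of probes. The idea of charging for access by computation is from [8], and we implement it by iterated hashing [16].

In cryptographic terms, (1) is an obfuscation theorem. General obfuscation against *all* polynomial-time algorithms is impossible [1], even with a random oracle [4]. There is no contradiction, since our source grows with the budget. Ideal obfuscation is constructed in [13] from functional encryption, in a different idealized model. For linear functions, the closest construction is the homomorphic time-lock puzzle [21]. It rests on number-theoretic assumptions, and its guarantee concerns sequential time rather than the work per value. We need no hardness assumption. To our knowledge, the tight bound (1) and its consequences for optimization are new. The black-box bounds to which we apply it are known, and we include short proofs only for completeness.

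### 1.2 Contents

In Sect. 2, we describe the model and a way of storing a dictionary so that every look-up has a prescribed price. The corresponding lemma is proved in the Appendix. Section 3 contains the compiler and the main theorem, first for circuits and then for real-valued functions. In Sect. 4, we apply it to nonsmooth and stochastic optimization. In Sect. 5, we consider smooth functions and the cost of one gradient. Section 6 discusses the scope of the results.

### 1.3 Notation

We denote by $\|\cdot\|$ the Euclidean norm in $R^n$, and by $\oplus$ the bitwise sum modulo two. For a binary word $v$, its length is $|v|$, and its prefix of length $j$ is $v_{\le j}$. Two random objects are *$\eta$-close* if the total variation distance between their distributions is at most $\eta$.

A *circuit* $C$ with $m\ge1$ inputs and $s$ gates has wires $1,\dots,m+s$. On input $x\in\{0,1\}^m$, they carry the bits

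$$
w_j(x)=x_j,\quad j\le m,\qquad w_j(x)=\phi_j\big(w_{j'}(x),w_{j''}(x)\big),\quad j>m,
$$

where $j',j''<j$ and $\phi_j:\{0,1\}^2\to\{0,1\}$. Some gates are marked as outputs, and their bits form $C(x)$. The *wiring* of $C$ consists of all this data except the functions $\phi_j$. Constant gates are allowed, so the wiring need not depend on the numerical coefficients of a problem.

## 2 Programs and Priced Dictionaries

Let $\lambda$ be a positive integer, and let

$$
H:\{0,1\}^{8\lambda}\to\{0,1\}^{3\lambda}
$$

be a uniformly distributed random function. A *program* consists of a fixed interpreter, given in Sect. 3, and a binary *text*. Its *cost* is the maximal number of calls of $H$ in one run.

A *source-code method* is any randomized algorithm that receives the text and can call $H$. Its cost is the maximal number $N$ of these calls. We put no restrictions on its memory or on its other computations. All probabilities refer to $H$, to the text, and to the random choices of the method.

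This covers both readings from Sect. 1.1. Indeed, we will have $\lambda=O(\ln(QT))$. Hence $H$ can be included in the source as an array of polynomial size, with one entry per machine word. A random access machine reads at most $N$ entries in $N$ steps, so it is a source-code method of cost $N$.

We use the text for storing a dictionary. A *request* is a word $r\in\{0,1\}^{4\lambda}$. It has a publicly known integer *price* $c(r)$, with $1\le c(r)<2^\lambda$. A *dictionary* $\mathcal D$ assigns answers $\mathcal D(r)\in\{0,1\}^{2\lambda}$ to $M$ requests, called its *entries*. For all other requests, $\mathcal D(r)=\bot$. Define

$$
z_0(r)=0,\qquad z_i(r)=H\big(r,i,z_{i-1}(r)\big),\quad i=1,\dots,c(r). \tag{2}
$$

The *encoding* of $\mathcal D$ is the list of $M$ lines

$$
z_{c(r)}(r)\oplus\big(0^\lambda,\mathcal D(r)\big),\qquad r \text{ an entry of } \mathcal D, \tag{3}
$$

taken in a uniformly random order.

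The first $\lambda$ bits of a line are its *tag*. The tags are independent and uniform, so they are all distinct with probability at least $1-M^22^{-\lambda-1}$. In this case, an entry $r$ can be looked up with $c(r)$ calls of $H$: compute (2), find the line with the same tag as $z_{c(r)}(r)$, and add the two words. If the lines are stored in an array indexed by the tags, this takes $O(c(r))$ machine operations.

There is essentially no other way to use the encoding.

**Lemma 1** *For every source-code method of cost $N$, there is a procedure which knows only $M$ and the prices, and which makes requests to $\mathcal D$ of total price at most $N$, whatever answers it receives. For every dictionary with $M$ entries, its output is $N2^{-\lambda}$-close to the output of the method on the encoding of $\mathcal D$.*

The lemma also applies if the method and the procedure receive the same additional input, independent of $H$ and of the order of the lines.

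## 3 Programs That Reveal Only Their Values

Fix a wiring with $m$ inputs and $s$ gates, a tolerance $\eta\in(0,1]$, and integers

$$
Q\ge1,\qquad T\ge \frac{4(m+s)}{\eta}.
$$

Define the parameters

$$
\begin{gathered}
c_1=\Big\lfloor\frac{\eta T}{4m}\Big\rfloor,\qquad c_2=T-mc_1-m-s,\qquad p=\Big\lceil\frac{64m^2Q^2}{\eta^3}\Big\rceil,\\
K=8(m+s)p^2,\qquad \lambda=\Big\lceil\log_2\frac{2(K+QT)^2}{\eta}\Big\rceil .
\end{gathered} \tag{4}
$$

Then $\lambda=O(\ln(QT))$, and

$$
c_1\ge\frac{\eta T}{8m},\qquad c_2\ge\Big(1-\frac\eta2\Big)T\ge\frac{T}{1+\eta}. \tag{5}
$$

Let $C$ be a circuit with this wiring. The compiler draws independent uniform residues $\rho_1,\dots,\rho_m\in Z_p$. They define the *fingerprint* of a binary word $v$ with $|v|\le m$:

$$
h(v)=\sum_{j\le |v|}\rho_jv_j \pmod p .
$$

If $v\ne v'$ have the same length, then some $\rho_j$ enters $h(v)-h(v')$ with coefficient $\pm1$. Therefore,

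$$
\Pr[h(v)=h(v')]=1/p. \tag{6}
$$

Next, for all $\sigma,u\in Z_p$ and $\beta\in\{0,1\}$, the compiler draws independent uniform *keys* in $\{0,1\}^\lambda$:

- *position keys* $P_{j,\sigma}$ and *return keys* $R^u_{j,\sigma}$, for $0\le j\le m$;
- *step keys* $S_{j,\sigma,\beta}$, for $1\le j\le m$;
- *wire keys* $W^u_{j,\beta}$, for $1\le j\le m+s$.

The dictionary has entries of four types. Requests and answers are padded with zeros.

$$
\boxed{
\begin{array}{llll}
\text{Request} & \text{Answer} & \text{Range} & \text{Price}\\ \hline
(1,j,P_{j-1,\sigma},\beta) & \big(P_{j,\sigma+\beta\rho_j},\ S_{j,\sigma+\beta\rho_j,\beta}\big) & 1\le j\le m & c_1\\[2pt]
(2,P_{m,u}) & R^u_{m,u} & & c_2\\[2pt]
(3,j,R^u_{j,\sigma},S_{j,\sigma,\beta}) & \big(R^u_{j-1,\sigma-\beta\rho_j},\ W^u_{j,\beta}\big) & 1\le j\le m & 1\\[2pt]
(4,j,W^u_{j',\beta'},W^u_{j'',\beta''}) & \big(W^u_{j,\phi_j(\beta',\beta'')},\ y\big) & m<j\le m+s & 1
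\end{array}} \tag{7}
$$

Here $y=\phi_j(\beta',\beta'')$ if gate $j$ is an output, and $y=0$ otherwise. The price of any request is determined by its type, and requests of no type have price one. For each $u$, the entries of type 4 form a garbled copy of $C$.

The number of entries is $M=2mp+p+2mp^2+4sp$. Both $M$ and the number of keys are at most $K$.

The text consists of the wiring, the parameters (4), the key $P_{0,0}$, and the encoding of (7). It is executed as follows.

$$
\boxed{
\begin{array}{l}
\textbf{Interpreter}:\ \text{Given } x\in\{0,1\}^m, \text{ set } P=P_{0,0}.\\ \hline
\text{a) For } j=1,\dots,m,\ \text{set } (P,S_j)=\mathcal D(1,j,P,x_j).\\
\text{b) Set } R=\mathcal D(2,P).\\
\text{c) For } j=m,\dots,1,\ \text{set } (R,W_j)=\mathcal D(3,j,R,S_j).\\
\text{d) For } j=m+1,\dots,m+s,\ \text{set } (W_j,y_j)=\mathcal D(4,j,W_{j'},W_{j''}).\\
\text{Return the bits } y_j \text{ of the output gates.}
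\end{array}} \tag{8}
$$

In the rare event that two keys or two tags coincide, the compiler writes the circuit $C$ itself as the text, and it is evaluated directly. Thus, the program is always correct.

**Theorem 1** *The compiler has the following properties.*

1. *The program returns $C(x)$ for every $x\in\{0,1\}^m$, and its cost is at most $T$. Its text has $O\big((m+s)m^4Q^4\eta^{-6}\ln(QT)\big)$ bits.*
2. *For every source-code method of cost $N\le QT$, there is a black-box method that asks for at most $(1+\eta)N/T$ values of $C$. For every circuit $C$ with the given wiring, the outputs of the two methods are $\eta$-close.*

*Proof* Let us prove the first statement. Put $\sigma_j=h(x_{\le j})$ and $u=\sigma_m$. Iteration $j$ of Step a) gives $P=P_{j,\sigma_j}$ and $S_j=S_{j,\sigma_j,x_j}$. Step b) gives $R^u_{m,\sigma_m}$. Iteration $j$ of Step c) gives $R=R^u_{j-1,\sigma_{j-1}}$ and $W_j=W^u_{j,x_j}$. By induction, Step d) gives $W_j=W^u_{j,w_j(x)}$ and the correct output bits. The total price is $mc_1+c_2+m+s=T$. The length of the text is $O(K\lambda)$.

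Let us prove the second statement. Fix the residues $\rho_j$ and any pairwise distinct keys. By Lemma 1 and the bound on coinciding tags, the output of the method is $\eta_1$-close, with

$$
\eta_1=K^22^{-\lambda-1}+N2^{-\lambda}, \tag{9}
$$

to the output of a procedure $\mathcal A$. This procedure receives $P_{0,0}$ and makes requests to $\mathcal D$ of total price at most $N$. It does not depend on the functions $\phi_j$. It remains to answer its requests using only the values of $C$.

*The black-box method.* We work with formal *names*

$$
P[v],\qquad S[v],\qquad R[x,j],\qquad W[x,j],
$$

where $|v|\le m$ and $|x|=m$. To *issue* a name means to attach a fresh uniform word of $\lambda$ bits to it, unless it already has one. We issue $P[v]$ for the empty word $v$, and give the attached word to $\mathcal A$ in place of $P_{0,0}$. Then we answer the requests by the rules

$$
\begin{array}{lll}
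(1,j,P[v],\beta) & \mapsto\ (P[v\beta],\,S[v\beta]), & |v|=j-1,\\
(2,P[x]) & \mapsto\ R[x,m], & |x|=m,\\
(3,j,R[x,j],S[x_{\le j}]) & \mapsto\ (R[x,j-1],\,W[x,j]), &\\
(4,j,W[x,j'],W[x,j'']) & \mapsto\ (W[x,j],\,y), &
\end{array} \tag{10}
$$

with the same ranges of $j$ as in (7). A rule applies if the names on its left have already been issued and the request contains the words attached to them. In this case, we issue the names on its right and return their words. If several rules apply, we take any of them. If none applies, the answer is $\bot$.

When the second rule is first applied to $x$, we ask for $C(x)$. Names $R[x,j]$ and $W[x,j]$ can be issued only from this moment on. Hence in the fourth rule we can take $y=w_j(x)$ for an output gate, and $y=0$ otherwise.

Finally, we return the output of $\mathcal A$. By (5), the number of values used is at most $N/c_2\le(1+\eta)N/T$.

*Coupling with the true dictionary.* Draw $\rho=(\rho_1,\dots,\rho_m)$ independently of this run. To every name, associate one of the keys of the compiler:

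$$
\begin{aligned}
\pi(P[v])&=P_{|v|,\,h(v)}, & \pi(S[v])&=S_{|v|,\,h(v),\,v_{|v|}},\\
\pi(R[x,j])&=R^{h(x)}_{j,\,h(x_{\le j})}, & \pi(W[x,j])&=W^{h(x)}_{j,\,w_j(x)} .
\end{aligned}
$$

Whenever a name is issued and its key has no value yet, we give this key the word attached to the name. After the run, all remaining keys get fresh uniform values.

Each key receives a fresh uniform word, and the choice of the key is made before the word is drawn. Consequently, the keys are independent and uniform, conditionally on $\rho$ and on the random choices of $\mathcal A$. So they define a dictionary (7) with the correct distribution.

Let $V$ be the set of words $v$ for which $P[v]$ is issued during the run. It is closed under taking prefixes. It contains $v$ if $S[v]$ is issued, and it contains $x$ if $R[x,j]$ or $W[x,j]$ is issued. Consider three events.

- (i) Two different words of the same length in $V$ have the same fingerprint.
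- (ii) Two keys have the same value.
- (iii) Some key receives a value that has already appeared in a key position of a request.

The set $V$ is independent of $\rho$. By (5), it has at most $N/c_1\le 8mQ/\eta$ nonempty words. In view of (6),

$$
\Pr[\text{(i)}]\le\frac1{2p}\Big(\frac{8mQ}{\eta}\Big)^2\le\frac\eta2 .
$$

There are at most $N$ requests, each with at most two key positions. Hence

$$
\Pr[\text{(ii)}]\le K^22^{-\lambda-1},\qquad \Pr[\text{(iii)}]\le 2NK2^{-\lambda}.
$$

*The answers agree.* Assume that none of these events occurs. Since (i) fails, $\pi$ is injective on the issued names. Thus, every issued name carries the value of its key. The map $\pi$ transforms each rule (10) into an entry of (7). Therefore, whenever a rule applies, our answer is the answer of $\mathcal D$.

Conversely, let a request be an entry of $\mathcal D$. We have to show that a rule applies. Since (iii) fails, all keys in this entry got their values before the request was made. So they are images of names that are already issued. For types 1 and 2, this is all we need.

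For type 3, the keys are $\pi(R[x,j])$ and $\pi(S[v])$, where $|v|=j$. They have the same index $\sigma$, which means that $h(v)=h(x_{\le j})$. Both words belong to $V$. Hence $v=x_{\le j}$, and the third rule applies.

For type 4, the keys are $\pi(W[x,j'])$ and $\pi(W[\tilde x,j''])$. They have the same index $u$, which means that $h(x)=h(\tilde x)$. Hence $x=\tilde x$, and the fourth rule applies.

Thus, outside (i)–(iii), our run coincides with the run of $\mathcal A$ on $\mathcal D$. Adding (9), we bound the total variation distance by

$$
\frac\eta2+(K^2+2NK+N)\,2^{-\lambda}\le\frac\eta2+(K+QT)^22^{-\lambda}\overset{(4)}{\le}\eta. \qquad\square
$$

Let us discuss the choice of $T$. For fixed $\eta$ and the smallest admissible $T$, the program runs in $O(m+s)$ operations. So it is slower than the original circuit only by a constant factor. On the other hand, the text grows only logarithmically with $T$. Taking for $T$ a sufficiently large polynomial in $m$, $s$, $Q$ and $1/\eta$, we make the text shorter than $T^\gamma$, for any fixed $\gamma>0$.

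We now pass to real-valued functions. Let $\mathcal F$ be a family of functions on a finite set $X$, whose points are encoded by $m$ bits. We say that $\mathcal F$ has *circuit size* $s(\ell)$ if, for each $\ell$, there is a wiring with $s(\ell)$ gates having the following property. For every $f\in\mathcal F$, some circuit with this wiring returns a fixed-point number $\tilde f(x)$, with $\ell$ fractional bits, such that $|\tilde f(x)-f(x)|\le2^{-\ell}$ on $X$.

**Theorem 2** *Let $\mathcal F$ have circuit size $s(\cdot)$. Fix integers $b,Q\ge1$ and $\eta\in(0,1]$, and put $\ell=b+m+2+\lceil\log_2\frac1\eta\rceil$. There is a threshold $T_0=O\big((m+s(\ell))/\eta\big)$ such that, for each integer $T\ge T_0$, every $f\in\mathcal F$ has a random program with the following properties.*

1. *Its cost is at most $T$, and it returns $f(x)$ with error at most $2^{-b}$ for every $x\in X$. The length of its text is polynomial in $m$, $s(\ell)$, $Q$, $1/\eta$ and $\ln T$.*
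2. *For every source-code method of cost $N\le QT$, there is a gradient-free method that uses at most $(1+\eta)N/T$ exact values of $f$. For every $f\in\mathcal F$, the outputs of the two methods are $\eta$-close.*

*Proof* The errors $\tilde f-f$ may carry information about $f$. We remove it by random rounding. Let $\delta=2^{-b-1}$ and $[t]=\delta\lfloor t/\delta\rfloor$. Draw $\omega$ uniformly from the multiples of $2^{-\ell}$ in $[0,\delta)$, and define

$$
C(x)=[\tilde f(x)+\omega].
$$

Then $|C(x)-f(x)|\le\delta+2^{-\ell}\le2^{-b}$. This circuit has $O(s(\ell))$ gates, and its wiring depends neither on $f$ nor on $\omega$. If some words of $m$ bits encode no point, we count them as points of $X$ at which all functions vanish. We compile $C$ by Theorem 1 with tolerance $\eta/2$.

For fixed $x$, the inequality $C(x)\ne[f(x)+\omega]$ confines $\omega$ to a half-open interval of length at most $2^{-\ell}$, taken modulo $\delta$. Such an interval contains at most one possible value of $\omega$. Hence, with probability at least $1-2^m2^{-\ell}/\delta\ge1-\eta/2$, we have

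$$
C(x)=[f(x)+\omega]\quad\text{for all } x\in X.
$$

The gradient-free method draws $\omega$ and runs the black-box method of Theorem 1, giving it the answers $[f(x)+\omega]$. □

Thus, a lower bound on the number of function values remains valid for source-code methods as soon as its hard instances can be evaluated by circuits of polynomial size. Convexity plays no role in this transfer.

## 4 Nonsmooth and Stochastic Optimization

From now on, the arguments of a program belong to the grid

$$
X=2^{-b}Z^n\cap[-2,2)^n,
$$

where the precision $b$ is arbitrary. Our objective functions are built from bounded coefficients by additions, multiplications and comparisons. Their circuit size is polynomial.

The programs in Theorems 3–5 are those of Theorem 2. In each case, the statement holds for every $T\ge T_0$, where $T_0$ is polynomial in $n$, $b$ and the reciprocal of the accuracy parameter. The length of the text is polynomial in the same quantities and in $\ln T$.

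Consider first the problem

$$
f^*=\min_{\|x\|\le1}f(x),\qquad f(x)=\max_{1\le i\le k}\langle a_i,x\rangle. \tag{11}
$$

The following black-box estimate is a version of the result of Zhang, Zhang, Qi and Lin [27]. The random family and the use of conditional means are theirs. We bound these means by a short counting argument.

**Lemma 2** *Let $a_1,\dots,a_k$ be independent Gaussian vectors with zero mean and covariance $\frac1nI$. If a method uses $q$ exact values of $f$ and returns $\hat x$ with $\|\hat x\|\le1$, then*

$$
\Pr\Big[f(\hat x)\le-\frac1{4\sqrt k}\Big]\le8\Big[\frac{(q+1)\ln(2k)}{nk}\Big]^{1/2}. \tag{12}
$$

*Proof* We can assume that the method is deterministic. Let it compute one more value $f(\hat x)$, and replace $\hat x$ by zero if this value is positive. Then $f(\hat x)\le0$. With each of the $q+1$ values, we also reveal the smallest index attaining the maximum in (11). Denote by $\bar a_i$ the conditional mean of $a_i$ given all this information. Put $a=(a_1,\dots,a_k)$ and $\bar a=(\bar a_1,\dots,\bar a_k)$.

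For a fixed sequence $\tau\in\{1,\dots,k\}^{q+1}$, consider the auxiliary run in which the $j$th query $x_j$ gets the answer $y_j=\langle a_{\tau_j},x_j\rangle$. Each answer is a linear measurement of one vector. Hence, given $y$, the vectors $a_i$ are independent.

The true sequence of indices equals $\tau$ exactly when $\langle a_i,x_j\rangle\le y_j$ for all $i$ and $j$, with strict inequality for $i<\tau_j$. Given $y$, each of these conditions involves only one vector. So the vectors $a_i$ are conditionally independent in the true run as well. For $i\ne j$, this gives $E\langle\bar a_i,\bar a_j\rangle=E\langle a_i,a_j\rangle=0$. Therefore,

$$
E\Big\|\sum_i\bar a_i\Big\|^2=E\|\bar a\|^2. \tag{13}
$$

When the true sequence is $\tau$, the vector $\bar a$ is a function $\bar a^\tau(y)$. Extend this function by zero to the other values of $y$. In the auxiliary run, let $Z_\tau$ be the squared norm of the projection of $a\in R^{nk}$ onto the span of $\bar a^\tau(y)$ and of the $q+1$ measured directions.

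Each of these directions is determined by the preceding answers. Orthonormalizing them in order, we see that $nZ_\tau$ is stochastically dominated by a chi-square variable with $q+2$ degrees of freedom. Hence $E\,e^{nZ_\tau/4}\le2^{(q+2)/2}$. For $Z=\max_\tau Z_\tau$, Jensen's inequality gives

$$
EZ\le\frac4n\ln\big(k^{q+1}2^{(q+2)/2}\big)\le\frac{4(q+1)\ln(2k)}n .
$$

Since $E\|\bar a\|^2=E\langle a,\bar a\rangle\le E\big(\|\bar a\|\,Z^{1/2}\big)$, we have $E\|\bar a\|^2\le EZ$. Finally, $f(\hat x)\ge\frac1k\langle\sum_ia_i,\hat x\rangle$, and so

$$
E\big(-f(\hat x)\big)\le\frac1kE\Big\|\sum_i\bar a_i\Big\|\overset{(13)}{\le}\frac2k\Big[\frac{(q+1)\ln(2k)}n\Big]^{1/2}.
$$

Now (12) follows from Markov's inequality. □

**Theorem 3** *Let $n\ge1000$, $0<\epsilon\le\frac14$, and $k=\lfloor\frac1{16}\min\{n,\epsilon^{-2}\}\rfloor$. There is a random problem (11), with Lipschitz constant at most $\frac32$, given by a program of cost at most $T$, on which every source-code method of cost*

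$$
N\le\frac{nk}{1000\ln(2k)}\;T \tag{14}
$$

*finds a feasible point with $f(\hat x)-f^*\le\epsilon$ with probability less than $\frac12$.*

*Proof* Let $A$ be the $k\times n$ matrix whose rows are the Gaussian vectors of Lemma 2. By Theorem II.13 in [5], with probability at least $1-2e^{-t^2/2}$, all singular values of $\sqrt nA$ differ from $\sqrt n$ by at most $\sqrt k+t$. Take $t=\sqrt n/4$. Since $k\le n/16$, the singular values of $A$ lie in $[\frac12,\frac32]$ with probability at least $0.9$. We draw $A$ conditionally on this event.

Then $\|a_i\|\le\frac32$. Moreover, the system $\langle a_i,x\rangle=-\frac1{2\sqrt k}$, $i=1,\dots,k$, has a solution in the unit ball. Since $\epsilon\le\frac1{4\sqrt k}$, every $\epsilon$-solution satisfies $f(\hat x)\le-\frac1{4\sqrt k}$.

Apply Theorem 2 with $Q=nk$ and $\eta=0.1$. We get a gradient-free method with $q\le1.1N/T$ values. From (14), $n\ge1000$ and $k/\ln(2k)\ge e/2$, it follows that $(q+1)\ln(2k)\le nk/500$. By Lemma 2, the source-code method succeeds with probability at most

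$$
\frac{8}{0.9\sqrt{500}}+0.1<\frac12. \qquad\square
$$

For $\epsilon\ge n^{-1/2}$, the bound (14) is of order $nT/(\epsilon^2\ln\frac1\epsilon)$. Random search with symmetric differences needs $O(n/\epsilon^2)$ runs of the program [25], and precision $b=O(\ln\frac n\epsilon)$ is enough for it. Hence the source code can save at most a logarithmic factor. For smaller $\epsilon$, the bound is of order $n^2T/\ln n$, which is attained by the method of [19] up to logarithmic factors.

Consider now the stochastic problem

$$
\min_{\|x\|\le1}\Big\{f(x)=E_\xi F(x,\xi)\Big\},\qquad F(x,\xi)=\langle a_\xi,x\rangle,\quad\|a_\xi\|=1, \tag{15}
$$

where $\xi$ is uniform on $\{1,\dots,k\}$. The program evaluates $F$, and the method may choose both arguments. The corresponding black-box rate was found in [7].

**Theorem 4** *Let $0<\epsilon\le\frac16$ and $k=\lfloor\frac1{36\epsilon^2}\rfloor$. There is a random problem (15), given by a program of cost at most $T$, such that the feasible output of every source-code method of cost $N\le\frac1{60}nkT$ satisfies $E\big(f(\hat x)-f^*\big)>\epsilon$.*

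*Proof* Let the vectors $a_i$ be independent and uniform on the unit sphere. Apply Theorem 2 with $Q=nk$ and $\eta=\frac1{20\sqrt k}$. We get a method with $q\le nk/48$ exact values of $F$.

Given its random choices and the answers, the vectors $a_i$ are independent. The conditional mean $\bar a_i$ is the projection of $a_i$ onto the span of the directions along which it was measured. As long as this span has dimension less than $n/2$, one more measurement increases $\|\bar a_i\|^2$ by at most $2/n$ in expectation. At most $2q/n$ spans ever reach dimension $n/2$, and for each of them the further increase is at most one. As in (13), we obtain

$$
E\Big\|\sum_i\bar a_i\Big\|^2\le\frac{4q}n\le\frac k{12}.
$$

Hence the output of the gradient-free method satisfies $Ef(\hat x)\ge-(12k)^{-1/2}$.

On the other hand, for $Y=\|\sum_ia_i\|$ we have $EY^2=k$ and $EY^4=k^2+2k(k-1)/n\le3k^2$. By Hölder's inequality, $EY\ge(EY^2)^{3/2}(EY^4)^{-1/2}\ge(k/3)^{1/2}$. Thus $Ef^*\le-(3k)^{-1/2}$, and the expected error of the gradient-free method is at least $(12k)^{-1/2}$.

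The error always lies in $[0,2]$. Therefore, for the source-code method its expectation is at least

$$
(12k)^{-1/2}-2\eta>\frac1{6\sqrt k}\ge\epsilon. \qquad\square
$$

Here no logarithm is lost. Two-point random search [25] is optimal up to a constant factor among all source-code methods.

## 5 Smooth Optimization and the Cost of a Gradient

The factor $n$ is not caused by nonsmoothness or by bad conditioning. Consider

$$
f(x)=\tfrac12\|x\|^2-\langle g,x\rangle,\qquad\|g\|=1. \tag{16}
$$

We have $\nabla f(0)=-g$ and $f(x)-f^*=\frac12\|x-g\|^2$. So minimizing $f$ and computing one gradient are the same task.

**Theorem 5** *Let $\eta\in(0,1]$, and let $g$ be uniform on the unit sphere. The function (16) has a random program of cost at most $T$ such that the output $\hat g$ of every source-code method of cost $N\le nT$ satisfies*

$$
E\|\hat g-g\|^2\ge1-\frac N{nT}-5\eta. \tag{17}
$$

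*Proof* Projection onto the unit ball does not increase the error. So we can assume that $\|\hat g-g\|^2\le4$. Apply Theorem 2 with $Q=n$. We get a gradient-free method with $q\le N/T+\eta n$ values. If $q\ge n$, the right-hand side of (17) is negative. Let $q<n$.

A value of $f$ is equivalent to a linear measurement of $g$. We can assume that the $q$ measured directions are orthonormal. By rotational invariance, the answers are distributed as the first $q$ coordinates of $g$. Given the answers, the orthogonal component of $g$ is symmetrically distributed. Its expected squared norm, equal to $1-q/n$, is therefore a lower bound for the mean square error. Passing to the source-code method changes this error by at most $4\eta$. □

Finite differences along $q$ orthonormal directions give the error $1-q/n$ at cost $qT$, up to rounding. Thus, (17) is sharp, including the constant. In the worst case, the overhead of a gradient is a small constant for a differentiable formula, and $(1-o(1))n$ for a general program.

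The obstacle is not the effort of *finding* a good code for the gradient. The interpreter (8) is one fixed routine, and the text is its data. Theorem 5 says that no cheap gradient routine for this interpreter exists, however long we spend on designing it.

## 6 Conclusion

The cheap gradient principle is a property of a particular representation of a function. It does not follow from the smoothness of the function and the availability of a program for its values. For general programs, gradient-free methods are optimal up to logarithmic factors on the classes considered above.

Our results have three limitations.

First, they concern the worst case. The programs are designed to be opaque, and the theorems do not say that ordinary simulation codes behave in this way.

Second, we do not obtain a short source and a model without idealization at the same time. Repeated runs of a program can share their memory. So such a result, with $T$ polynomial in $n$, would exhibit a problem that is solvable in space $O(T)$ but needs time $T^{1+c}$ on a random access machine, for some $c>0$. As far as we know, no separation of this kind has been proved. A proof must also use the fact that the method is classical, since a quantum computer can obtain a gradient from a constant number of sufficiently precise runs [14].

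Third, Theorem 5 treats only condition number one. We have not proved here that the accelerated random search of [23] is optimal for ill-conditioned problems. By Theorem 2, it suffices for this to have a black-box lower bound with efficiently computable instances.

## Appendix: Proof of the Statement of Sect. 2

*Proof of Lemma 1* The procedure gives the method $M$ independent uniform lines. For every request $r$, it keeps the part of the chain $z_0(r),z_1(r),\dots$ generated so far. Initially, this is only $z_0(r)=0$.

A repeated call of $H$ gets its previous answer. We say that a new call is *regular* if it has the form $(r,i,z_{i-1}(r))$, where $i\le c(r)$ and $z_{i-1}(r)$ is the last generated element of the chain. New calls are answered as follows.

- A call that is not regular gets a fresh uniform word.
- A regular call with $i<c(r)$ gets a fresh uniform word, which becomes $z_i(r)$.
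- At a regular call with $i=c(r)$, the procedure requests $\mathcal D(r)$. If the answer is $\bot$, it returns a fresh uniform word. Otherwise, it chooses uniformly a line that has not been used yet, and returns its sum with $(0^\lambda,\mathcal D(r))$. The returned word becomes $z_{c(r)}(r)$.

The procedure stops the method after $N$ calls and returns its output. A request $r$ is made at most once, and only after $c(r)$ different calls with first argument $r$. Hence the total price is at most $N$.

Let us compare this with the true experiment. All arguments of $H$ in (2) are different. Therefore, the words $z_i(r)$, $i\ge1$, are independent and uniform. Given these words, the other values of $H$ are independent and uniform too. It follows from (3) that the true experiment can be generated from the following independent objects:

- $M$ uniform lines;
- a uniform bijection between the lines and the entries;
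- uniform words $z_i(r)$, for all $i\ge1$ and $r$, except the last word in the chain of each entry;
- uniform values of $H$ outside the chains.

The last word in the chain of an entry is then determined by its line.

The procedure reveals these objects when they are needed. So the two experiments can be coupled to coincide, unless the method makes a call $(r,i+1,z)$ with $1\le i<c(r)$ and $z=z_i(r)$ before $z_i(r)$ has been revealed. In the run of the procedure, an unrevealed word $z_i(r)$ is independent of everything the method has seen. Thus, each call has this property with probability at most $2^{-3\lambda}$. The total probability is at most $N2^{-3\lambda}\le N2^{-\lambda}$. □
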